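# Private Evolution with Crossover Converges in Edit Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private Evolution (PE) is widely used to produce differentially private (DP) synthetic text, but its theory treats records as vectors and relies on mutations that contract distances. On strings, that route loses a factor nearly linear in their length. We show that crossover removes this obstacle. We give a polynomial-time $(\varepsilon,\delta)$-DP variant of PE with the following guarantee for every dataset: whenever $\tilde O(\sqrt r/\varepsilon)$ records lie within edit distance $r$ of some string, the output contains a string within distance $O(r\log r)$ of it. The error does not depend on the length of the records, and the number of records is optimal up to logarithmic factors. As a consequence, strings of length $d$ admit polynomial-time DP synthetic data in 1-Wasserstein distance, and DP $k$-median, with approximation factor $O(\log d)$. The method extends to the discrete Fréchet distance and to tree edit distance.

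## 1 Introduction

Many sensitive records are sequences: messages, search queries, genomes, location traces. A differentially private (DP) synthetic version of such a dataset can be shared and reused at no further privacy cost [DR14]. Private Evolution (PE) [Lin+24, Xie+24] is a leading way to build one. It maintains a population of synthetic records, generates variations of them, and lets the sensitive records vote on which variations survive.

The first analysis of PE assumed that every record has about $\sqrt d/\varepsilon$ exact copies in dimension $d$ [Lin+24]. González, Fanti and Ramdas [GFR25] showed that approximating every record is impossible at reasonable privacy levels without some multiplicity. They then proved an assumption-free Wasserstein rate of order $d(n\varepsilon)^{-1/d}$, which needs exponentially many records. McMillan, Talwar and Zhou [MTZ26] obtained better bounds for low-dimensional generators and for well-separated clusters.

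All three analyses take place in a vector space. They leave open whether a private algorithm can efficiently find the *strings* that represent a dataset. The simplest case is already unclear. Suppose that many people hold slightly different versions of one long document. Any one version is a good summary, but it cannot be released. Voting position by position fails because insertions and deletions shift the positions. Aligning all versions to one of them makes the result depend heavily on that one record.

We solve this problem with a variant of PE whose variations are splices of current population members. An informal version of Theorem 2 follows.

**Theorem 1 (Informal).** *There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that maps any dataset of strings to a list of strings such that, with high probability, the following holds for all strings $c$ and all $r\ge2$. If at least $\tilde O(\sqrt r/\varepsilon)$ records are within edit distance $r$ of $c$, then the list contains a string within edit distance $O(r\log r)$ of $c$.*

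No separation, warm start, noise model or pretrained generator is assumed. We know of no earlier polynomial-time private algorithm for this problem with a subpolynomial approximation factor, nor of one that uses $\tilde O(\sqrt r/\varepsilon)$ records with unlimited time.

**Contributions.**

- We show that the contraction argument of [GFR25] loses a factor $\tilde\Omega(d)$ on strings of length $d$, for any API that returns polynomially many variations (Lemma 1).
- We prove that PE with crossover loses only a logarithmic factor (Theorem 2). Its selection rule uses only the rankings of the voters, and charges a voter for logarithmically many decisions per round.
- We prove that $\sqrt r/\varepsilon$ records are necessary (Proposition 1).
- We derive Wasserstein and $k$-median guarantees for arbitrary datasets (Theorem 3), and extend the method to curves and trees (Appendix C).

## 2 Preliminaries

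**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ by replacing one record.

**Definition 2 (Edit distance).** For strings over a finite alphabet $\Sigma$, $\rho(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$.

We use two standard facts, obtained by joining and by cutting optimal alignments.

- **(E1)** $\rho(uv,u'v')\le\rho(u,u')+\rho(v,v')$.
- **(E2)** If $y=y_1\cdots y_M$, every string $x$ can be written as $x_1\cdots x_M$ with $\sum_J\rho(x_J,y_J)=\rho(x,y)$.

**Notation.** Records lie in $\Omega=\Sigma^{\le d}$, with $d,|\Sigma|\ge2$, and $S\in\Omega^n$ is the sensitive dataset. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. The empirical distribution of $S$ is $\mu_S$, and $W_1$ is the 1-Wasserstein distance for $\rho$. We write $x(a,b]$ for symbols $a+1,\dots,b$ of $x$. Substrings are contiguous and may be empty. A *piece* of a set $P$ is a substring of one of its members, and $\rho(x,P)=\min_{w\in P}\rho(x,w)$. The notation $\tilde O$ hides powers of $\log(nd|\Sigma|/\delta)$.

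## 3 Background: Private Evolution and Prior Theory

A round of PE applies a variation API to the population, computes a noisy histogram of nearest-neighbor votes over the variations, and selects the next population from it.

The general convergence theorem of [GFR25] assumes a *$(\gamma,v,\alpha)$-API*. On input $z$, such an API returns at most $v$ points, including $z$. For every target $x$ with $\rho(z,x)>\alpha$, the best of these points has expected distance at most $(1-\gamma)\rho(z,x)$ from $x$. The resulting error bound is $1/\gamma$ times the error made in a single round. The cluster guarantee of [MTZ26] has the same form, with the effective rank of the API in place of $1/\gamma$.

**Limitations of contraction.** The API that returns all single edits has $\gamma=1/d$, and little more is possible. The proof is in Appendix D.

**Lemma 1.** *Let $\Sigma=\{0,1\}$, $d\ge6$ and $\alpha\le d/100$. A $(\gamma,v,\alpha)$-API for all targets in $\Sigma^d$ has $\gamma\le36\log_2(v)/d$.*

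Records in a cluster of radius $r$ may disagree about which candidate is best, so a round of voting may lose about $r$. Mutation needs many rounds, and these losses add up. Crossover assembles all parts of a string in parallel and needs only logarithmically many.

## 4 Convergence of Private Evolution with Crossover

### 4.1 The algorithm and its guarantee

The algorithm reads the data only through noisy tests of counts. Given parameters $\varepsilon_0$ and $\lambda$,

$$\textsf{Test}(s)\text{ passes with probability }\frac1{1+e^{\lambda-\varepsilon_0s}}.$$

Put $m=2\lambda/\varepsilon_0$. A test *errs* if it passes with $s\le0$ or fails with $s\ge m$. This has probability at most $e^{-\lambda}$.

**Selection.** A *ballot* is a function $f$ from candidates to $[-\infty,\infty)$, where larger values are preferred. Write $f(A)=\max_{w\in A}f(w)$ and $f(\emptyset)=-\infty$. A record may cast several ballots. It *supports* $v$ against $A$ if $f(v)>f(A)$ for at least one of them.

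> **Algorithm 1: $\textsf{Select}(V)$**
>
> 1. Set $A=\emptyset$.
> 2. For each $v\in V$, in uniformly random order, let $s$ be the number of records that support $v$ against $A$. Add $v$ to $A$ if $\textsf{Test}(s)$ passes.
> 3. Return $A$.

**Parameters.** Let $h=\lceil\log_2d\rceil+1$ and $\lambda=\lceil C_0\log(nd|\Sigma|/\delta)\rceil$, for a large absolute constant $C_0$. For a radius $r\in\{1,2,4,\dots,2^{h-1}\}$, set

$$g=\log_2(32r),\qquad T=h+g,\qquad R=256r\lambda^2,$$

$$\Theta=\{0\}\cup\big(\{(1+1/g)^a:a=0,1,\dots\}\cap[1,2d]\big),$$

$$H=2hR+64rh|\Theta|T\lambda,\qquad \varepsilon_0=\frac{\varepsilon}{6(h+1)\sqrt{H\lambda}}.$$

Then $H=O(r\lambda^5)$ and $m=O(\sqrt r\,\lambda^5/\varepsilon)$.

**Initialization.** The initial population consists of long substrings that many records share exactly. Pad each record $x$ with infinitely many blanks on both sides. For $i\in\mathbb Z$, define the window $U_j(x,i)=x(i-2^j,i+2^j]$.

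Draw a uniformly random order on the strings of length at most $2^{h+1}$ over $\Sigma$ and the blank. It can be sampled lazily. The *core* of $U_j(x,i)$ is the first, in this order, of its substrings of length $3\cdot2^{j-1}$. Every substring of that length covers the middle half of the window, so

$$U_{j-1}(x,i)\text{ is a substring of the core of }U_j(x,i).\tag{1}$$

Let $\mathcal K_j(x)$ be the set of distinct cores of the windows $U_j(x,i)$, $i\in\mathbb Z$.

> **Algorithm 2: $\textsf{Seed}$**
>
> 1. For $j=h,h-1,\dots,2$:
>    - A string is *new* if it is not a substring of a string released at an earlier level.
>    - Each record $x$ submits the new elements of $\mathcal K_j(x)$ if there are at most $R$ of them, and submits nothing otherwise.
>    - Release each submitted string for which $\textsf{Test}(\text{number of records submitting it})$ passes.
> 2. Return $P_0$, consisting of $\Sigma$ and the released strings with their blanks removed.

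**Ballots.** Each record $x$ cuts itself into *phrases* by repeatedly removing its longest prefix that is a piece of $P_0$. If $x(i,i']$ is a phrase, then $i$ is an *anchor*. A record with more than $32rh$ phrases casts no ballots. Any other record casts one ballot for each anchor $i$ and each $\theta\in\Theta$:

$$f_{x,i,\theta}(w)=\max\{b:\ i\le b\le|x|,\ \rho(x(i,b],u)\le\theta\text{ for some substring }u\text{ of }w\}.\tag{2}$$

This ballot prefers the candidate that matches the longest stretch of $x$ after position $i$ with at most $\theta$ edits.

> **Algorithm 3: PE with crossover at radius $r$**
>
> 1. Set $P_0=\textsf{Seed}$.
> 2. For $t=1,\dots,T$:
>    - Let $V_t$ contain all concatenations of four pieces of $P_{t-1}$.
>    - Set $P_t=P_{t-1}\cup\textsf{Select}(V_t)$, using the ballots (2).
> 3. Return all pieces of $P_T$ of length at most $d$.
>
> If more than $nH$ tests ever pass, halt and return only the empty string.

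The full algorithm runs Algorithm 3 at each of the $h$ radii. It makes one further run for $r=0$, with $H=\lambda$ and the same formula for $\varepsilon_0$. In that run, each distinct record is released if the test of its multiplicity passes. The output $P$ is the union of the $h+1$ results.

**Main result.**

**Theorem 2 (Convergence of PE with crossover).** *The full algorithm is $(\varepsilon,\delta)$-DP and runs in time $\mathrm{poly}(n,d,|\Sigma|,\log(1/\delta))$. For an absolute constant $C$, let*

$$B_r=\frac{C\lambda^5\sqrt{r+1}}{\varepsilon}.$$

*For every $S\in\Omega^n$, with probability at least $1-\delta$, the following holds simultaneously for all $c\in\Omega$ and all $r\in\{0,\dots,d\}$. If at least $B_r$ records are within distance $r$ of $c$, then*

$$\rho(c,P)\le44\,r\log_2(64r+2).$$

The exact copies required in [Lin+24] are thus replaced by near-copies. Their required number is governed by how much they differ, and the length $d$ enters only through logarithms.

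*Proof sketch.* After selection, every candidate has fewer than $m$ supporters. Because the order is random, a ballot changes its favorite at most $\lambda$ times per round, and the privacy loss grows with the square root of the number of changes. Seeding cuts each cluster member into $\tilde O(r)$ phrases, so $\tilde O(r)$ ballots per record suffice. Together these facts give $m=\tilde O(\sqrt r/\varepsilon)$.

For accuracy, suppose that a string near $c$ consists of $N$ pieces of the population. Each group of four consecutive pieces is a candidate. It need not be selected, but most cluster members have a selected string that serves them equally well. Substituting these strings halves $N$ and costs $O(r)$ edits in total. While $N\gg r$, the edits can be undone by adding $O(r)$ pieces. Hence only the last $O(\log r)$ rounds contribute to the error. The full proof is in Appendix B. ∎

### 4.2 The multiplicity is optimal

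The next result shows that $\sqrt r/\varepsilon$ records are needed for any polynomial-size output, regardless of running time and even with a much larger approximation factor $\kappa$. The proof is in Appendix D.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge1$, let $r\ge C\log(2/\varepsilon)$ be an integer, and let $\delta\le\varepsilon/(C\kappa\sqrt r)$. For a suitable $d\le C\kappa r$ and $|\Sigma|=2d$, consider any $(\varepsilon,\delta)$-DP algorithm on $\Omega^n$ that outputs at most $M$ strings. Suppose that whenever all records are within distance $r$ of some $c\in\Omega$, an output string is within distance $\kappa r$ of $c$ with probability at least $0.99$. Then*

$$n+\frac{\log(2M)}{\varepsilon}\ge\frac{\sqrt r}{C\varepsilon}.$$

## 5 Connections between PE and Private Clustering

In [GFR25], PE is interpreted as a way of finding a support for a noisy histogram without building a net of the whole domain, as the mechanism of [HVZ23] must. Theorem 2 supplies such a support for strings. Let

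$$\mathrm{OPT}_k=\min_{Z\subseteq\Omega,\ 1\le|Z|\le k}\ \sum_{x\in S}\rho(x,Z).$$

Then $\mathrm{OPT}_k/n$ is the least $W_1$ error of any measure on $k$ points, private or not.

**Theorem 3 (Synthetic strings and $k$-median).** *For every $k\le n$ there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that maps $S\in\Omega^n$ to $S'\in\Omega^n$ such that, with probability at least $1-\delta$,*

$$W_1(\mu_S,\mu_{S'})\le O(\log d)\,\frac{\mathrm{OPT}_k}{n}+O\!\left(\frac{k\,d^{3/2}\lambda^5}{n\varepsilon}\right).$$

*From $S'$ one can compute, in polynomial time, $k$ strings whose $k$-median cost on $S$ is $O(\log d)\,\mathrm{OPT}_k+O(kd^{3/2}\lambda^5/\varepsilon)$.*

The diameter of $\Omega$ is $d$, so the second term is a small fraction of the diameter once $n\varepsilon\gg k\sqrt d\,\lambda^5$. The proof is in Appendix D.

## 6 Conclusion

Crossover lets PE work directly on strings, in polynomial time and with a logarithmic loss in accuracy. The number of near-copies it needs is optimal up to logarithmic factors.

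**Limitations and future work.** We do not know whether a constant approximation factor is possible in polynomial time. The running time has a large exponent, and we report no experiments. Our ballots are more general than single nearest-neighbor votes, and the seeding step proposes substrings of the records instead of calling an API. Finally, edit distance does not measure semantic similarity. It would be interesting to find learned metrics that satisfy the conditions of Appendix C.

## A Related work

*Private Evolution.* The closest guarantee for PE is the cluster discovery theorem of [MTZ26]. It concerns Euclidean data and assumes separated clusters of size about $\sqrt{n/\varepsilon}$, with an initial point near each. Rates that depend on intrinsic dimension appear there and, for a different mechanism, in [He26]. Crossover has been used as a heuristic for private tabular data [LTVW23].

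*Private clustering.* Constant-factor algorithms for general metrics [Gup+10, JNN21] enumerate the space, which here has more than $|\Sigma|^d$ points. Efficient Euclidean algorithms [NSV16, GKM20] average records. Edit distance embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log d\log\log d})}$ [OR07], but a private center computed in the embedding is not a string.

*Private string mining.* Exactly repeated substrings can be found privately [BBGS25, GHW26]. In particular, [BBGS25] builds long candidates by concatenating shorter frequent ones. With approximate matches, exponentially many strings can be frequent, and the difficulty is to discard almost all of them safely.

*Techniques.* Lemma 3(a) is a form of committee stability [JMW20]. Charging a record only for accepted queries to which it contributes goes back to [Gup+10, KMS21], and Lemma 2 is a martingale version of that idea. Cores are the minimizers of [SWA03], released by thresholding as in [KKMN09]. The ballots (2) borrow the furthest-reaching matches of [LV89]. The covering step in Theorem 3 follows [JNN21]. Proposition 1 is a fingerprinting argument [BUV14] with a prior adapted from [PTU24].

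## B Proof of main result

The halting rule bounds the population size by $|\Sigma|+nH$, and members have length at most $4^Td=\mathrm{poly}(d)$. So the running time and the number of tests are always bounded by a fixed polynomial in $n,d,|\Sigma|,\lambda$. Call a probability *negligible* if it is at most such a polynomial times $2^{-\lambda}$. For large $C_0$, the negligible terms below sum to at most $\delta$.

### B.1 Lemmata on tests and selection

Fix neighboring datasets $S,S'$. Consider a mechanism that runs a bounded number of tests. Its transcript consists of their outcomes and of data-independent coins, such as random orders. Given the past transcript, let $u_t\in\{0,\pm1\}$ be the count of test $t$ on $S'$ minus its count on $S$. The test is *disputed* if $u_t\ne0$.

**Lemma 2.** *Let $H\ge\lambda\ge1$, $\varepsilon'\le1$ and $\varepsilon_0=\varepsilon'/(6\sqrt{H\lambda})$. Suppose that on input $S$, except with probability $\beta$, at most $H$ disputed tests pass. Then every set $E$ of transcripts satisfies $\mathbb P_S[E]\le e^{\varepsilon'}\mathbb P_{S'}[E]+\beta+2e^{-\lambda}$.*

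*Proof.* Let $a_t\in\{0,1\}$ be the outcome of test $t$, and let $p_t$ be its conditional probability of passing under $S$. Put $\Pi=\sum_t|u_t|p_t$ and $W=\sum_t|u_t|a_t$.

Moving from $S$ to $S'$ multiplies the odds of passing by $e^{\varepsilon_0u_t}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the log-likelihood ratio of the transcript is

$$\sum_t\Big[\log\big(1+p_t(e^{\varepsilon_0u_t}-1)\big)-\varepsilon_0u_ta_t\Big]\le\varepsilon_0\sum_tu_t(p_t-a_t)+\varepsilon_0^2\Pi.\tag{3}$$

By the same inequality, $\exp\sum_t[z_t(p_t-a_t)-z_t^2p_t]$ is a supermartingale under $S$ for any predictable $z_t\in[-1,1]$. Its final exponent is therefore at most $\lambda$, except with probability $e^{-\lambda}$. We apply this twice, on the event $W\le H$.

- With $z_t=|u_t|/2$, we get $\Pi\le2W+4\lambda\le6H$.
- With $z_t=\zeta u_t$ and $\zeta=\sqrt{\lambda/(6H)}$, we get $\sum_tu_t(p_t-a_t)\le\zeta\Pi+\lambda/\zeta\le5\sqrt{H\lambda}$.

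Hence (3) is at most $5\varepsilon'/6+\varepsilon'^2/(6\lambda)\le\varepsilon'$, except with probability $\beta+2e^{-\lambda}$. ∎

**Lemma 3.** *In $\textsf{Select}(V)$, on any dataset:*

*(a) If no test errs, every $v\in V$ has fewer than $m$ supporters against the final set $A$.*

*(b) For any fixed ballot $f$, cast or not, the probability that $f(A)$ increases more than $\lambda$ times is at most $|V|2^{-\lambda}$.*

*Proof.* Support can only decrease as $A$ grows. An accepted candidate has no supporters afterwards. If no test errs, a rejected candidate had fewer than $m$ when it was tested. This proves (a).

For (b), implement the tests by independent logistic thresholds, one per candidate, and condition on them. Let $E$ be the set of candidates outside $A$ whose current support exceeds their threshold. This set only shrinks, and it contains no candidate that has been tested. So, given the history up to an acceptance, the next accepted candidate is uniform on $E$.

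Let $E_f=\{v\in E:f(v)>f(A)\}$, and let $w$ count the increases of $f(A)$ so far. If the next accepted candidate is outside $E_f$, then $w$ is unchanged and $E_f$ does not grow. Conditioned on being in $E_f$, it is uniform there. In that case $w$ increases by one, and in expectation at most half of $E_f$ is strictly better than it.

Thus $2^w|E_f|$ is a nonnegative supermartingale that starts at a value at most $|V|$. It must reach $2^\lambda$ before increase number $\lambda+1$. The maximal inequality gives (b). ∎

### B.2 Lemmata on seeding and crossover

Fix a run of Algorithm 3 at radius $r$.

**Lemma 4.** *Except with negligible probability, for every record $x$ and every $2\le j\le h$, any $2^{j+1}$ consecutive windows $U_j(x,i)$ have at most $8\lambda$ distinct cores.*

*Proof.* A core has $2^{j-1}+1$ possible starting positions in its window. For $2^{j-1}$ consecutive windows, these ranges share a position. Scan the substrings of length $3\cdot2^{j-1}$ from that position for $2^{j-1}$ steps, once leftwards and once rightwards. Each of the cores is a running minimum of one of the two scans.

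In a scan, the $a$-th distinct string is a new minimum with probability $1/a$, independently over $a$. The number $W$ of new minima thus satisfies $\mathbb E\,2^W=\prod_a(1+1/a)\le2^{j-1}+2$. So $W>\lambda$ has negligible probability, and otherwise there are at most $2\lambda$ cores. Take a union bound over records, levels and the $O(d)$ groups of windows that are not entirely blank. Four groups cover $2^{j+1}$ windows. ∎

Call the run *good* if Lemma 4 holds, no test errs, and the halting rule is not triggered. Fix $c\in\Omega$. Let $G$ be the multiset of records within distance $r$ of $c$, and assume $|G|\ge2m$.

**Lemma 5 (Seeding).** *In a good run, every $x\in G$ has at most $32rh$ phrases.*

*Proof.* For $x,y\in G$, fix an alignment with at most $2r$ edits. Each edit touches at most $2^{j+1}$ consecutive windows of level $j$. So there is a set $\Delta_j(x,y)$, made of at most $2r$ intervals of $2^{j+1}$ integers each, such that $U_j(x,i)$ is also a window of $y$ whenever $i\notin\Delta_j(x,y)$. By Lemma 4,

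$$|\mathcal K_j(x)\setminus\mathcal K_j(y)|\le16r\lambda.$$

Call a core of level $j$ *common* if it lies in $\mathcal K_j(y)$ for at least half of the $y\in G$. Averaging over $y$ shows that $\mathcal K_j(x)$ has at most $32r\lambda$ elements that are not common.

We prove two claims by downward induction on $j$:

1. Every $x\in G$ has at most $R$ new cores at level $j$.
2. After level $j$, every common core of that level is a substring of a released string.

The first implies the second, since a common core that is new is submitted by at least $m$ records. For $j=h$, two runs of $2^{h+1}$ consecutive windows include every distinct window of $x$, so $|\mathcal K_h(x)|\le16\lambda\le R$.

Assume the claims at level $j>2$, and suppose that the core of $U_{j-1}(x,i)$ is new. By (1) and claim 2, $U_{j-1}(x,i)$ is a substring of some $u\in\mathcal K_j(x)$ that is not common. Fix one occurrence of $u$ in the padded $x$. The substrings of $u$ of length $2^j$ are $2^{j-1}+1$ consecutive windows of level $j-1$, so they have at most $8\lambda$ distinct cores. Hence $x$ has at most $32r\lambda\cdot8\lambda=R$ new cores. This completes the induction.

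Now consider a phrase $x(i,i']$ other than the last. Its length lies in $[2^{j-2},2^{j-1})$ for some $2\le j\le h$. The string $x(i,i'+1]$ is not a piece of $P_0$, and it lies inside $U_{j-1}(x,i)$. By (1) and claim 2, the core of $U_j(x,i)$ is not common. Therefore $i\in\Delta_j(x,y)$ for more than half of the $y\in G$.

For fixed $j$, these anchors are at least $2^{j-2}$ apart, so each $\Delta_j(x,y)$ contains at most $16r$ of them. Averaging over $y$ bounds their number by $32r$. In total there are at most $32r(h-1)+1\le32rh$ phrases. ∎

**Lemma 6 (Crossover).** *In a good run, let $y$ be a concatenation of $N\ge1$ pieces of $P_{t-1}$. Then some concatenation $y'$ of at most $2\lceil N/4\rceil-1$ pieces of $P_t$ satisfies*

$$\rho(c,y')\le(1+1/g)\,\rho(c,y)+6r.$$

*Proof.* Write $y=v_1\cdots v_M$ with $M=\lceil N/4\rceil$ and $v_J\in V_t$. By (E2), write $c=c_1\cdots c_M$ with $\sum_J\rho(c_J,v_J)=\rho(c,y)$. Again by (E2), write each $x\in G$ as $x_1\cdots x_M$ with $\sum_J\rho(x_J,c_J)\le r$.

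Fix $J$. By Lemma 3(a), at least half of $G$ does not support $v_J$ against the set selected in round $t$. Among these records, choose $x$ to minimize $r_J=\rho(x_J,c_J)$. The choice may depend on $J$. The minimum is at most twice the average over $G$, so

$$\sum_Jr_J\le2r.\tag{4}$$

We construct a string $v'_J$ of at most two pieces of $P_t$ such that

$$\rho(x_J,v'_J)\le(1+1/g)\,\rho(x_J,v_J).\tag{5}$$

Let $x_J=x(a,b]$. If $[a,b)$ contains no anchor, then $x_J$ is empty or lies inside one phrase, and we take $v'_J=x_J$.

Otherwise let $i$ be the first anchor in $[a,b)$. Then $x(a,i]$ is a piece of $P_0$. Let $e$ be the least distance from $x(i,b]$ to a substring of $v_J$. By (E2), $e\le\rho(x_J,v_J)$, and the empty substring gives $e\le d$. Choose $\theta\in\Theta$ with $e\le\theta\le(1+1/g)e$.

By Lemma 5, $x$ casts the ballot $f=f_{x,i,\theta}$, and $f(v_J)\ge b$. Since $x$ does not support $v_J$, some selected $w$ has $f(w)\ge b$. So $x(i,f(w)]$ is within distance $\theta$ of a substring of $w$. By (E2), a prefix $u$ of that substring satisfies $\rho(x(i,b],u)\le\theta$. Then $v'_J=x(a,i]\,u$ satisfies (5).

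For $J=1$ we have $a=0$, which is an anchor unless $x$ is empty, so $v'_1$ is a single piece. Thus $y'=v'_1\cdots v'_M$ has at most $2M-1$ pieces. By (5) and the triangle inequality,

$$\rho(c_J,v'_J)\le r_J+(1+1/g)\big(r_J+\rho(c_J,v_J)\big)\le(1+1/g)\,\rho(c_J,v_J)+3r_J.$$

Sum over $J$ using (E1) and (4). ∎

### B.3 Proof of Theorem 2

**Privacy.** Let $S'$ be obtained from $S$ by replacing $x$ with $x'$, and consider a run with $r\ge1$. For the analysis, modify $\textsf{Seed}$ to test every string that a record of $S$ *or* $S'$ would submit. The tested strings then depend only on the transcript. On either input, this changes the output only if a test with count zero passes, which has negligible probability.

A record's submissions and ballots depend only on that record and the transcript, so corresponding counts differ by at most one. At most $2hR$ tests in $\textsf{Seed}$ are disputed.

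In $\textsf{Select}$, a disputed test that passes increases $f(A)$ for a ballot $f$ of $x$ or $x'$. These records have at most $64rh|\Theta|$ ballots per round. By Lemma 3(b), at most $H$ disputed tests pass in the whole run, except with negligible probability.

Lemma 2 shows that the run is $(\varepsilon/(h+1),\delta')$-DP with $\delta'$ negligible. The run for $r=0$ has at most two disputed tests and is handled in the same way. Basic composition over the $h+1$ runs gives $(\varepsilon,\delta)$-DP.

**All runs are good with high probability.** Except with negligible probability, Lemma 4 holds, no test errs, and no cast ballot improves more than $\lambda$ times in a round. Every passing test is then backed by a record, and each record backs at most $H/2$ of them. So the halting rule is not triggered. This event does not depend on $c$ or $r$, and we assume it from now on.

**Accuracy.** For $r=0$, the string $c$ has multiplicity at least $B_0\ge m$ and is released.

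Next, let $r$ be one of the radii of Algorithm 3, and suppose $|G|\ge2m$. Let $N_t\ge1$ be the least number of pieces of $P_t$ whose concatenation is exactly $c$. Since $\Sigma\subseteq P_0$, we have $N_0\le d$.

Lemma 6 with $y=c$ gives a string within distance $6r$ of $c$ that has at most $(N_{t-1}+1)/2$ pieces. Undoing one edit adds at most two pieces, because symbols and substrings of pieces are pieces. Hence

$$N_t\le N_{t-1}/2+13r,\qquad\text{and so}\qquad N_h\le1+26r\le2^g.$$

Now apply Lemma 6 in each of the remaining $g$ rounds, starting from $y=c$ and without undoing edits. If $N\le2^a$ and $a\ge1$, then $2\lceil N/4\rceil-1\le2^{a-1}$. We therefore end with a single piece $y$ of $P_T$ such that

$$\rho(c,y)\le6r\sum_{a=0}^{g-1}(1+1/g)^a\le11rg.$$

If $|y|>d$, delete its last $|y|-d\le\rho(c,y)$ symbols. The result lies in $P$, so $\rho(c,P)\le22r\log_2(32r)$.

Finally, round a general $r\in\{1,\dots,d\}$ up to a power of two, which is less than $2r$. For large $C$ we have $B_r\ge2m$ in that run, and the stated bound follows. ∎

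## C Extension to Curves and Trees

Without seeding, the argument needs little structure. Let $\Omega$ be contained in a set of *fragments* with a pseudometric $\rho$, which may be infinite. Suppose we are given a finite set of *atoms*, a constant number of partial binary operations $\circ$, and a set $\mathrm{Frag}(x)$ of at most $L$ fragments for each $x\in\Omega$. Assume the following for some $p\in\{1,\infty\}$ and $h\ge1$.

- **(F1)** If $u\circ v$ is defined and $\rho(u,u')$ and $\rho(v,v')$ are finite, then $u'\circ v'$ is defined and $\rho(u\circ v,u'\circ v')\le\|(\rho(u,u'),\rho(v,v'))\|_p$.
- **(F2)** Each $c\in\Omega$ is the value of an expression over atoms of depth at most $h$. For every $x\in\Omega$ and any disjoint subexpressions with values $c_J$, we have $\|(\rho(c_J,\mathrm{Frag}(x)))_J\|_p\le\rho(c,x)$.

Let $P_0$ be the set of atoms. For $t=1,\dots,h$, put $P_t=P_{t-1}\cup\textsf{Select}(\{u\circ v:u,v\in P_{t-1}\})$, where $x$ casts the ballots $-\rho(u,\cdot)$ for $u\in\mathrm{Frag}(x)$. Use $\lambda=\lceil C_0\log(2nLh|P_0|/\delta)\rceil$, $H=2Lh\lambda$, $\varepsilon_0=\varepsilon/(6\sqrt{H\lambda})$, and halt if more than $nH$ tests pass.

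**Theorem 4.** *This algorithm is $(\varepsilon,\delta)$-DP and evaluates $\mathrm{poly}(n,L,h,|P_0|,\lambda)$ distances. With probability at least $1-\delta$, for all $c\in\Omega$ and $r\ge0$, if at least $24\lambda^2\sqrt{2Lh}/\varepsilon$ records are within distance $r$ of $c$, then $\rho(c,P_h)\le4hr$.*

*Proof.* Privacy, and the absence of errors and halting, follow from Lemmata 2 and 3 as in Appendix B.3. The stated number of records is $2m$. Let $G$ consist of the records within distance $r$ of $c$.

For a node $J$ of height $t$ in the expression for $c$, put $e_J=\rho(c_J,P_t)$. This is zero at the leaves. If $J$ has children $J_1,J_2$, then (F1) gives a candidate $v$ in round $t$ with $\rho(c_J,v)\le\|(e_{J_1},e_{J_2})\|_p$.

Among the records of $G$ that do not support $v$, and among their fragments, choose $u$ to minimize $r_J=\rho(c_J,u)$. Some selected $w$ has $\rho(u,w)\le\rho(u,v)$. Hence

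$$e_J\le\|(e_{J_1},e_{J_2})\|_p+2r_J.$$

If $p=\infty$, then $r_J\le r$, so the error at the root is at most $2hr$. If $p=1$, nodes of equal height are disjoint, so their values $r_J$ sum to at most $2r$ as in (4). The error at the root is then at most $4hr$. ∎

**Curves.** Consider nonempty sequences of at most $d$ points of a finite metric space under the discrete Fréchet distance. The atoms are the points, the operation is concatenation, and $\mathrm{Frag}(x)$ consists of the nonempty substrings of $x$. Traversals can be concatenated and restricted, which gives (F1) and (F2) with $p=\infty$, $L\le d^2$ and $h=\lceil\log_2d\rceil$. So $\tilde O(d/\varepsilon)$ nearby curves suffice for approximation factor $O(\log d)$ in polynomial time.

**Trees.** Write an ordered labeled forest as a string of matched parentheses. An edit mapping is an order-preserving matching of two such strings that matches both parentheses of a node to those of a single node, or matches neither. Its cost is the number of unmatched or relabeled nodes. Tree edit distance is the least cost, and it is computable in polynomial time [ZS89].

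Fragments are forests and forests with one hole. Holes must be matched, which can be enforced by a large cost, and the two types are at infinite distance. Atoms are single nodes, with or without a hole as their child. The operations are concatenation and filling the hole. Joining mappings gives (F1). Every tree with at most $d$ nodes has an expression of depth $O(\log d)$ in these operations [Nie18].

For (F2), a subexpression occupies one interval of the string of $c$, or two if it has a hole. Fix an optimal mapping from $c$ to $x$. Send each cut position $q$ of $c$ to the last position of $x$ matched to a position at most $q$, or to $0$ if there is none. For each subexpression, take the nodes of $x$ with both parentheses in the union of its image intervals, placing the hole between the intervals if there are two. These fragments of $x$ are disjoint and the mapping restricts to them, so their costs sum to at most $\rho(c,x)$.

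There are $L=O(d^4)$ such fragments. So $\tilde O(d^2/\varepsilon)$ nearby trees suffice for approximation factor $O(\log d)$ in polynomial time.

## D Missing proofs

**Proof of Lemma 1.** Start from the empty string and apply the API recursively to all outputs, to depth $t=\lceil5/\gamma\rceil$. This gives at most $v^t$ strings.

Fix a target and follow the best variation at each step. The distance never increases, and it contracts in expectation while it exceeds $\alpha$. Its final expectation is at most $e^{-5}d+\alpha\le d/40$. So the target is within $d/20$ of one of the strings with probability at least $1/2$.

Counting deleted positions, inserted positions and inserted symbols, one string is within $d/20$ of at most

$$\binom{\lfloor1.05d\rfloor}{\le d/20}\binom{d}{\le d/20}2^{d/20}\le2^{2d/3}$$

targets. Hence $t\log_2v\ge d/3-1\ge d/6$. Since $t\le6/\gamma$, the claim follows. ∎

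**Proof of Theorem 3.** We use three stages, each with budget $(\varepsilon/3,\delta/3)$.

*Support.* Compute $P$ by Theorem 2. Take an optimal clustering, and let $Z^*\subseteq P$ contain a nearest string to each center. If a cluster has at least $2B_d$ records and mean distance $\bar r$ to its center, then at least $B_d$ of them are within $2\bar r$ of the center. That center is therefore within $O(\bar r\log d)$ of $P$. The other clusters contain at most $2kB_d$ records in total. Hence

$$\sum_{x\in S}\rho(x,Z^*)\le O(\log d)\,\mathrm{OPT}_k+2kdB_d.\tag{6}$$

*Covering.* For each $\theta\in\{0,1,2,4,\dots,2^{h-1}\}$, start with $Z_\theta=\emptyset$. Call a record uncovered if it is farther than $\theta$ from $Z_\theta$. For $\tau=2^{\lceil\log_2n\rceil},\dots,2,1$, scan $P$. For each $v$, let $s$ count the uncovered records within $\theta$ of $v$, and add $v$ to $Z_\theta$ if $\textsf{Test}(s-\tau)$ passes. End the scan early after $k$ additions.

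A record is counted in at most one passing test per value of $\theta$. So Lemma 2 applies with $H=2(h+1)+\lambda$, and the tests have threshold $m'=O(\lambda^2/\varepsilon)$. Assume that none errs.

Let the *excess* be the number of uncovered records minus the number of records farther than $\theta$ from $Z^*$. We claim that it is at most $k(\tau+m')$ after scan $\tau$. Before the scan it is at most $k(2\tau+m')$, trivially for the first scan and by induction afterwards. If the scan makes $k$ additions, each covers at least $\tau$ records, and the claim follows. Otherwise every point of $Z^*$ is left with fewer than $\tau+m'$ uncovered records within distance $\theta$, and the claim follows again.

Let $Z$ consist of the empty string and all the sets $Z_\theta$, so that $|Z|=O(k\lambda^2)$. For an integer $t\ge0$, let $\theta(t)\ge t/2$ be the largest radius not exceeding $t$. Then

$$\sum_x\rho(x,Z)\le\sum_{t=0}^{d-1}\#\{x:\rho(x,Z)>\theta(t)\}\le2\sum_x\rho(x,Z^*)+kd(m'+1).\tag{7}$$

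*Weights.* Add Laplace noise of scale $6/\varepsilon$ to the nearest-neighbor counts on $Z$. Let $S'$ be the dataset of size $n$ on $Z$ whose counts are closest to the noisy counts in $\ell_1$. The true counts are feasible, so with high probability the $\ell_1$ error is $O(|Z|\lambda/\varepsilon)$. Therefore

$$nW_1(\mu_S,\mu_{S'})\le\sum_x\rho(x,Z)+O(kd\lambda^3/\varepsilon).$$

Together with (6) and (7), this proves the first claim.

The cost of any set of centers differs between $S$ and $S'$ by at most $nW_1(\mu_S,\mu_{S'})$. Restricting centers to points of $S'$ loses at most a factor of two. Applying the polynomial-time constant-factor algorithm for metric $k$-median of [Ary+04] to $S'$ proves the second claim. ∎

**Proof of Proposition 1.** Put $K=4\lceil200(\kappa+2)\rceil$, $d=Kr/4$ and $n'=n+\lceil2\log(200M)/\varepsilon\rceil$. It suffices to show $n'\ge\sqrt r/(32\varepsilon)$, so we may assume $n'\le\sqrt r/\varepsilon$.

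Encode $x\in\{0,1\}^d$ by the string $(1,x_1)\cdots(d,x_d)$. Decode any string to $y\in\{0,1\}^d$ by setting $y_j=1$ exactly when $(j,1)$ occurs in it. An edit changes at most two decoded bits.

*The data.* Draw $t_1,\dots,t_d$ independently with density $\phi(t)=(K-|t|)/K^2$ on $[-K,K]$. Set $p_j=1/(1+e^{-t_j})$ and $c_j=\mathbf 1[t_j>0]$. Draw $n'$ records with independent bits $x_{ij}\sim\mathrm{Bernoulli}(p_j)$.

Since $\phi\le1/K$, the Hamming distance from a record to $c$ is binomial with mean at most $2d/K=r/2$. So all records are within $r$ of $c$, except with probability $n'e^{-r/6}\le1/200$.

*The estimator.* Run the algorithm on the first $n$ records. Choose one output string by the $\varepsilon$-DP exponential mechanism, scoring a string by how many of the $n'$ records are within $(\kappa+1)r$ of it. If some string has score $n'$, a string of score zero is chosen with probability at most $Me^{-\varepsilon n'/2}\le1/200$.

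Let $y$ be the decoding of the chosen string. It is $(2\varepsilon,\delta)$-DP. With probability at least $0.98$, it differs from $c$ in at most $2(\kappa+2)r\le d/100$ bits. The expected fraction of wrong bits is thus at most $1/32$.

*Accuracy forces correlation.* Put $F_i=\sum_jy_j(x_{ij}-p_j)$, $\psi_j(t)=\mathbb E[y_j\mid t_j=t]$ and $\bar e(t)=\frac1d\sum_j\mathbb P[y_j\ne c_j\mid t_j=t]$. Differentiating the likelihood gives $\psi_j'(t)=\mathbb E[y_j\sum_i(x_{ij}-p_j)\mid t_j=t]$. Integration by parts then yields

$$\sum_i\mathbb EF_i=\frac1{K^2}\sum_j\int_{-K}^K\mathrm{sign}(t)\,\psi_j(t)\,dt=\frac d{K^2}\Big(K-\int_{-K}^K\bar e\Big).$$

We have $\int\phi\bar e\le1/32$, and $\phi\ge1/(8K)$ on $[-7K/8,7K/8]$. Hence $\int\bar e\le K/4+K/4$, and $\sum_i\mathbb EF_i\ge d/(2K)=r/8$.

*Privacy limits correlation.* Define $F_i'$ like $F_i$, but compute $y$ after replacing record $i$ by a fresh draw. Then $\mathbb EF_i'=0$ and

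$$\mathbb E|F_i'|\le\Big(\sum_j\mathbb E\,p_j(1-p_j)\Big)^{1/2}\le\sqrt{d/K}=\sqrt r/2.$$

Both variables are bounded by $d$ in absolute value. Applying DP to their positive and negative parts gives

$$\mathbb EF_i\le(e^{2\varepsilon}-1)\,\mathbb E|F_i'|+2\delta d\le4\varepsilon\sqrt r,$$

where we used $\delta\le\varepsilon/(K\sqrt r)$. Thus $r/8\le4n'\varepsilon\sqrt r$, as required. ∎
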